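# Transduction with Orthonormal Representations Beats the Margin Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Shivanna and Bhattacharyya [1] bound the error of graph transduction with a max-margin orthonormal representation by about $(\vartheta(G)/f^3n)^{1/4}$, when $m=fn$ of the $n$ vertices are labelled. Sharp margin bounds reduce this to $\vartheta(G)/m$, which on a dense random graph still requires about $\sqrt n$ labels. We show that the orthogonality constraints permit faster learning. We introduce a semidefinite parameter $\rho_f(G)\le 1/f$ and a polynomial-time algorithm with expected error $O(\Lambda\rho_f(G)/n)$, for every graph and every orthonormal representation of margin $\Lambda^{-1/2}$. On dense random graphs we determine the minimax error up to constants: for $\Lambda\ge2\vartheta(G)$ and $m\le n/\ln^5n$ it is $\Theta(\min\{1,\Lambda/\sqrt{nm}\})$. In particular, every representation whose margin is within a constant factor of the optimum gives error $O(1/\sqrt m)$ in this range, so the labelled sample complexity is independent of the size of the graph. We also improve on the margin bound for triangle-free graphs and show that it is optimal for perfect graphs.

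## 1 Introduction

Let $G=(V,E)$ be a simple graph on $V=[n]$ with unknown labels $\mathbf y\in\{\pm1\}^n$. A learner sees the labels on a uniformly random set $S$ of $m=fn$ vertices, where $1\le m\le n/2$, and outputs $\hat{\mathbf y}\in\mathbb R^n$. Its error on $\bar S=V\setminus S$ is
$$er_{\bar S}[\hat{\mathbf y}]=\frac{|\{j\in\bar S: y_j\hat y_j\le0\}|}{n-m}.$$

**Notation** For $\mathbf K\succeq0$, let $\lambda_1(\mathbf K)\ge\lambda_2(\mathbf K)\ge\cdots$ be its eigenvalues, padded with zeros, and let $\sigma_k(\mathbf K)=\sum_{j\le k}\lambda_j(\mathbf K)$. For $T\subseteq V$, $\mathbf K_T$ is the principal submatrix and $G[T]$ the induced subgraph. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the trace inner product and its norm. A *correlation matrix* is positive semidefinite with unit diagonal. The adjacency matrix, complement and chromatic number of $G$ are $\mathbf A$, $\bar G$ and $\chi(G)$. In the random graph $G(n,q)$ the edge probability $q\in(0,1)$ is fixed, constants may depend on $q$, and "w.h.p." means with probability tending to one.

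**Motivation** The main result of [1, Theorem 6.1] states that, for some orthonormal representation, the transductive SVM satisfies
$$er_{\bar S}=O\left(\Big(\frac{\vartheta(G)}{f^3n}\Big)^{1/4}+\sqrt{\frac{\log n}{nf}}\right)\tag{1}$$
with probability $1-1/n$. The representation used is one of largest margin, namely $\vartheta(G)^{-1/2}$. Shivanna et al. [2] later lowered the number of labels to about $\sqrt{n\vartheta(G)}$ by spectral regularization.

General margin theory does better than both. Unit vectors with margin $\Lambda^{-1/2}$ can be learnt with error $O((\Lambda+\log(1/\delta))/m)$ by the perceptron [3, 4]. Hanneke and Kontorovich [5] recently proved the same rate for the SVM on independent samples. The benchmark is therefore $\vartheta(G)/m$, which cannot be improved using the margin alone. Bounds that use the spectrum of the kernel [6, 7] pay for the sum of the discarded eigenvalues, which here can be almost $n$.

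The margin bound ignores the requirement that non-adjacent vertices be orthogonal. We ask how much that requirement helps.

**Contributions** We prove an error bound that holds for all graphs and all representations, is never worse in order than the margin bound, and is sharp on random graphs outside a polylogarithmic window of sample sizes. For a max-margin representation the comparison is as follows, with confidence terms omitted.

| Result | Error on a general graph | Labels for small constant error on $G(n,q)$ |
|---|---|---|
| [1] | $(\vartheta/f^3n)^{1/4}$ | $n^{5/6}$ |
| Margin bound [3, 4, 5] | $\vartheta/(fn)$ | $n^{1/2}$ |
| Theorem 6.1 | $\vartheta\rho_f/n$, where $\rho_f\le1/f$ | $O(1)$ |

The main technical step bounds all the sums $\sigma_k$, for all orthonormal representations of all induced subgraphs of $G(n,q)$ at once, with no logarithm in the leading term. The closest earlier results concern the largest eigenvalue [8] and the rank [9, 10] of such representations. Versions of $\vartheta$ built from eigenvalue sums are studied in [11].

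## 2 Preliminaries

**Orthonormal representations.** Following Lovász [12], an orthonormal representation of $G$ is a matrix $\mathbf U=[\mathbf u_1,\dots,\mathbf u_n]$ of unit vectors in which distinct non-adjacent vertices receive orthogonal vectors. The Gram matrices $\mathbf K=\mathbf U^\top\mathbf U$ form the set $\mathcal K(G)$ of correlation matrices that vanish on non-edges. We take $\mathbf U=\mathbf K^{1/2}$ throughout.

**Margin.** Let $g(\alpha,\mathbf K,\mathbf y)=\sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}$ and $\omega(\mathbf K,\mathbf y)=\sup_{\alpha\ge0}g(\alpha,\mathbf K,\mathbf y)$. By SVM duality,
$$2\omega(\mathbf K,\mathbf y)=\min\{\|\mathbf w\|^2:\ y_i\langle\mathbf w,\mathbf u_i\rangle\ge1\ \ \forall i\}.$$
For every $\mathbf y$ we have $\min_{\mathbf K\in\mathcal K(G)}2\omega(\mathbf K,\mathbf y)=\vartheta(G)$ [1, Theorem 5.2]. A minimizer is called a *max-margin representation*.

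**The $\vartheta$ function** [12]. We use the following facts.

- $\vartheta(G[T])\le\vartheta(G)$ for all $T$.
- $\vartheta(G)=\chi(\bar G)$ if $G$ is perfect.
- $\vartheta(G)$ is at most the largest eigenvalue of any symmetric matrix with ones on the diagonal and on the non-edges.
- $\vartheta(G)\vartheta(\bar G)\ge n$.

The proof of (1) uses equality in the last relation, which holds for vertex-transitive graphs but not in general. We do not need it.

## 3 Minimax Risk of Graph Transduction

The representation in (1) may depend on $\mathbf y$. If only existence is required, the error can be removed entirely. In dual form, the transductive SVM of [1] picks $\mathbf z\in\{\pm1\}^n$ with $\mathbf z_S=\mathbf y_S$ minimizing $\max_{0\le\alpha\le C}g(\alpha,\mathbf K,\mathbf z)$, and returns $\mathbf K\,\mathrm{diag}(\mathbf z)\alpha$ for the maximizing $\alpha$.

**Proposition 3.1.** For every $G$ and $\mathbf y$ there is a $\mathbf K\in\mathcal K(G)$ with which the transductive SVM, for any $C>0$, makes no error on any connected component that meets $S$. (Suppl.)

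That kernel simply stores the labels in its signs. The useful content of (1) is that a large margin suffices, whichever representation provides it. We therefore study the worst case over representations.

**Definition 1.** The *minimax risk* of $G$ is
$$\mathcal R(G,\Lambda,m)=\sup_{\mathbf K\in\mathcal K(G)}\ \inf_{\mathcal A}\ \max_{\mathbf y:\,2\omega(\mathbf K,\mathbf y)\le\Lambda}\mathbb E\,er_{\bar S}[\mathcal A(G,\mathbf K,S,\mathbf y_S)].$$
Here $\mathcal A$ ranges over randomized algorithms, and an empty maximum is zero.

Our upper bounds on $\mathcal R$ apply both to the max-margin representation and to representations computed without the labels.

## 4 A Graph Complexity Measure

The analyses in [1, 2] measure a kernel by $\lambda_1(\mathbf K)$. We first subtract a kernel with small diagonal, which is cheap to learn, and measure what remains.

**Definition 2** (Residual spectral norm). For $\mathbf K\in\mathcal K(G)$, let
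$$\rho_f(\mathbf K)=\min\{\rho:\ \mathbf K\preceq\rho(\mathbf I+f\mathbf M)\text{ for some }\mathbf M\succeq0\text{ with all }M_{ii}\le1\},\tag{2}$$
and let $\rho_f(G)=\sup_{\mathbf K\in\mathcal K(G)}\rho_f(\mathbf K)$.

In the variables $(\rho,\rho\mathbf M)$, problem (2) is a semidefinite program. The choices $\mathbf M=\mathbf K$ and $\mathbf M=0$ give $\rho_f(\mathbf K)\le\min\{1/f,\lambda_1(\mathbf K)\}$. Better estimates follow when the eigenvalues of all principal submatrices decay.

**Theorem 4.1.** Let $\beta\ge0$, $\kappa>0$ and $0<\theta<1$. Suppose that $\sigma_k(\mathbf K_T)\le\beta k+\kappa k^{1-\theta}|T|^\theta$ for all $T\subseteq V$ and $k\in[n]$. Then
$$\rho_f(\mathbf K)\le\beta+\frac{\kappa}{1-\theta}f^{-\theta}.\qquad\text{(Suppl.)}$$

**Corollary 4.2.** Let $\ell\ge3$ be odd. If $G$ has no odd cycle of length at most $\ell$, then $\rho_f(G)\le\frac52f^{-1/\ell}$. (Suppl.)

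For random graphs, the difficulty is that $\mathbf K$ and its eigenvectors are chosen after the graph is drawn. The following inequality is uniform over both a kernel and a test matrix.

**Lemma 4.3.** Let $c=109/(1-q)$. W.h.p. $G\sim G(n,q)$ has the following property. For every nonempty $T\subseteq V$, every $\mathbf K\in\mathcal K(G[T])$ and every correlation matrix $\mathbf R$ indexed by $T$,
$$\langle\mathbf K,\mathbf R\rangle\le c\sqrt{|T|}\,\big(\|\mathbf R\|_F+\|\mathbf K\|_F\ln n\big).\qquad\text{(Suppl.)}$$

**Theorem 4.4.** W.h.p. $G\sim G(n,q)$ satisfies, for all $\mathbf K\in\mathcal K(G)$, $T\subseteq V$ and $k\in[n]$,
$$\sigma_k(\mathbf K_T)=O\big(\sqrt{k|T|}+k\ln^2n\,\ln\ln n\big),$$
and, for all $f$,
$$\rho_f(G)=O\big(\min\{f^{-1/2}+\ln^2n\,\ln\ln n,\ \ f^{-1/2}\ln n\}\big).\qquad\text{(Suppl.)}$$

Deleting edges shrinks $\mathcal K(G)$. Theorem 4.4 therefore extends to every model with independent edges of probability at most $q$, such as stochastic block models.

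## 5 Generalization Error Bound

Adapting a kernel to unlabelled data is an established idea [13, 14]. We adapt it through (2) and then run the voted perceptron of Freund and Schapire [4].

---

**Algorithm 1**

**Input:** $\mathbf K$, $S$ and $\mathbf y_S$.

1. Solve (2) for $\mathbf M$. Let $\mathbf v_i$ be the columns of $\mathbf M^{1/2}$, and put $\phi_i=(\mathbf v_i,\mathbf u_i)$.
2. List $S$ in uniformly random order $i_1,\dots,i_m$, and set $\psi_1=0$.
3. For $t=1,\dots,m$: if $y_{i_t}\langle\psi_t,\phi_{i_t}\rangle\le0$, set $\psi_{t+1}=\psi_t+y_{i_t}\phi_{i_t}$. Otherwise set $\psi_{t+1}=\psi_t$.

**Return:** $\hat y_j=\sum_{t=1}^m\mathrm{sgn}\langle\psi_t,\phi_j\rangle$.

---

**Theorem 5.1.** Let $\mathbf K\in\mathcal K(G)$ and $\mathbf y$ be fixed before $S$ is drawn, with $2\omega(\mathbf K,\mathbf y)\le\Lambda$. Put $B=f\rho_f(\mathbf K)\Lambda$. Then Algorithm 1 satisfies $\mathbb E\,er_{\bar S}\le12B/m$. Moreover, for $\delta\in(0,1)$ and $L=\ln(2/\delta)$, with probability at least $1-\delta$,
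$$er_{\bar S}\le\frac8m\min\{9B+3L+L^2,\ \ 2\Lambda+L\}.\qquad\text{(Suppl.)}$$

**Discussion** The quantity $B\le\Lambda$ replaces the inverse squared margin. Constraint (2) splits the true scores into a linear function of $\mathbf v_i$, with squared norm at most $B$, and a residual. The sample meets only an $f$ fraction of the residual on average. The algorithm does not need to know $\Lambda$ or $\delta$. The proof works for any feasible pair $(\rho,\mathbf M)$, with $\rho$ in place of $\rho_f(\mathbf K)$. An approximate solution of (2) therefore suffices, and the running time is polynomial.

### 5.1 Lower Bounds

We use the standard device of independently labelled blocks (see, e.g., [15]). The cost of a block is its Lovász number.

**Lemma 5.2.** Let $s\le n/(2m)$ and $\vartheta_0\le\vartheta(G)$. Suppose $G$ has at least $n/(4s)$ disjoint vertex sets $T$, each of size $s$ and with $\vartheta(G[T])\le\vartheta_0$. Then for all $\Lambda\ge2\vartheta(G)$,
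$$\mathcal R(G,\Lambda,m)\ge\frac1{16}\min\Big\{1,\frac{\Lambda s}{\vartheta_0n}\Big\}.\qquad\text{(Suppl.)}$$

**Corollary 5.3.** The following hold for all $m$ and all $\Lambda\ge2\vartheta(G)$.

(i) Every graph has $\mathcal R(G,\Lambda,m)\ge\frac1{64}\min\{1,\Lambda/(m+\chi(\bar G))\}$.

(ii) W.h.p. $G\sim G(n,q)$ has $\mathcal R(G,\Lambda,m)=\Omega(\min\{1,\Lambda/\sqrt{nm}\})$, uniformly in $m$ and $\Lambda$. (Suppl.)

## 6 Convergence Rates for Orthonormal Representations

We can now state the main result.

**Theorem 6.1.**

**(a)** Let $G$ be any graph, $\mathbf y$ any labelling, and $\mathbf K\in\mathcal K(G)$ any kernel with $2\omega(\mathbf K,\mathbf y)\le\Lambda$. For a max-margin representation one may take $\Lambda=\vartheta(G)$. Algorithm 1 has $\mathbb E\,er_{\bar S}\le12\Lambda\rho_f(G)/n$, and with probability at least $1-\delta$,
$$er_{\bar S}=O\left(\min\Big\{\frac{\Lambda\rho_f(G)}n+\frac{\ln^2(2/\delta)}m,\ \ \frac{\Lambda+\ln(2/\delta)}m\Big\}\right).$$

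**(b)** W.h.p. $G\sim G(n,q)$ satisfies, simultaneously for all $m$ and all $\Lambda\ge2\vartheta(G)$,
$$\mathcal R(G,\Lambda,m)=\begin{cases}\Theta\big(\min\{1,\Lambda/\sqrt{nm}\}\big),& m\le n/\ln^5n,\\[2pt] \Theta\big(\min\{1,\Lambda/m\}\big),& m\ge n/\ln n.\end{cases}$$
Between these ranges, the first expression is a lower bound and is tight within a factor $O(\ln n)$. The upper bounds hold for every $\Lambda$ and are attained by Algorithm 1.

**(c)** If $G$ is perfect and $\Lambda\ge2\vartheta(G)$, then $\mathcal R(G,\Lambda,m)=\Theta(\min\{1,\Lambda/m\})$.

*Proof.* Part (a) follows from Theorem 5.1, because $B/m=\Lambda\rho_f(\mathbf K)/n$. In particular, $\mathcal R\le12\Lambda/m$ for every graph.

For (b), suppose first that $m\le n/\ln^5n$. Then $f^{-1/2}\ge\ln^{5/2}n$, so Theorem 4.4 gives $\rho_f(G)=O(\sqrt{n/m})$. Part (a) yields $\mathcal R=O(\Lambda/\sqrt{nm})$. For arbitrary $m$, the estimate $\rho_f(G)=O(f^{-1/2}\ln n)$ gives the same bound with an extra factor $\ln n$. The lower bound in both cases is Corollary 5.3(ii). For $m\ge n/\ln n$, use Corollary 5.3(i) and the fact that $\chi(\bar G)=O(n/\ln n)$ w.h.p. [16].

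For (c), use Corollary 5.3(i) with $\chi(\bar G)=\vartheta(G)\le\Lambda$. $\square$

With $\delta=1/n$, part (a) improves the rate (1) on every graph. It improves the margin bound in expectation whenever $\rho_f(G)=o(1/f)$. Two such families follow.

**Random graphs:** Here $\vartheta(G)=\Theta(\sqrt n)$ w.h.p. [8]. Let $\omega(\mathbf K,\mathbf y)=O(\vartheta(G))$ and $m\le n/\ln^5n$. Then the error is $O(m^{-1/2})$, both in expectation and with probability $1-2\exp(-m^{1/4})$. This is smaller than the margin bound by a factor of order $\sqrt{n/m}$.

**Triangle-free graphs:** By Corollary 4.2, the expected error is $O(\Lambda n^{-2/3}m^{-1/3})$. Alon [17] constructed explicit triangle-free graphs with $\vartheta(G)=\Theta(n^{2/3})$. On these, every max-margin representation gives error $O(m^{-1/3})$, whereas the margin bound needs about $n^{2/3}$ labels.

**Corollary 6.2** (Labelled sample complexity). Fix $\gamma\ge2$ and a sufficiently small $\varepsilon>0$. W.h.p. over $G\sim G(n,q)$, the least $m$ with $\mathcal R(G,\gamma\vartheta(G),m)\le\varepsilon$ is $\Theta(\gamma^2/\varepsilon^2)$. Moreover, $\mathcal R(G,\gamma\vartheta(G),m_n)\to0$ in probability if and only if $m_n\to\infty$.

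This is Theorem 6.1(b) with $\Lambda=\Theta(\gamma\sqrt n)$, together with $\mathcal R\le12\Lambda/m\to0$ when $m>n/\ln^5n$.

## 7 Conclusion

The Lovász number fixes the best margin of an orthonormal representation, but it does not determine how many labels are needed. At near-optimal margin, perfect graphs need about $\vartheta(G)$ labels, while dense random graphs need only a constant number. Two questions remain open. Our bounds for random graphs differ by up to a factor $\ln n$ when $n/\ln^5n<m<n/\ln n$. Also, our lower bounds assume $\Lambda\ge2\vartheta(G)$, so exactly max-margin representations may be easier still.

# Supplementary Material

## A Preliminaries

**(F1)** The real Grothendieck constant is less than 2 [18]. Hence, for every $t\times t$ correlation matrix $\mathbf R$, there is a random pair $\mathbf x,\mathbf x'\in\{\pm1\}^t$ with $\mathbf R=2\,\mathbb E[\mathbf x\mathbf x'^\top]$.

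Call a matrix $\frac2d\sum_{r=1}^d\mathbf x_r\mathbf x_r'^\top$ built from sign vectors a *$d$-average*. There are at most $4^{td}$ of them. Using $d$ independent copies of the pair above gives a *random $d$-average for $\mathbf R$*, as in Maurey's empirical method. Each of its entries is unbiased and has variance at most $4/d$. By Hoeffding's inequality, an entry deviates from its mean by more than $\epsilon$ with probability at most $2e^{-d\epsilon^2/8}$.

**(F2)** [19] If $\xi$ is Bernoulli with mean $\pi$, then $\mathbb Ee^{\lambda(\pi-\xi)}\le e^{\lambda^2/8}$ for all real $\lambda$. The moment generating function of a sum sampled without replacement is at most that of the corresponding sum sampled with replacement.

**(F3)** Pinsker's inequality states that the relative entropy of two Bernoulli laws satisfies $\mathrm{kl}(\pi\|p)\ge2(\pi-p)^2$.

**(F4)** [20, Section 4.4] Consider a symmetric $s\times s$ matrix whose entries on and above the diagonal are independent, centred and bounded by $b$ in absolute value. Its operator norm is $O(b\sqrt s)$ with probability at least $1-e^{-4s}$.

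**(F5)** By Ky Fan's principle, for an $n\times n$ matrix $\mathbf X\succeq0$ and $k\le n$, $\sigma_k(\mathbf X)$ is the maximum of $\langle\mathbf P,\mathbf X\rangle$ over orthogonal projections $\mathbf P$ of rank $k$. In particular, $\sigma_k$ is sublinear. Also $\sigma_k(\mathbf K_T)=\sigma_k(\sum_{i\in T}\mathbf u_i\mathbf u_i^\top)$.

## B Proofs

### Section 3

**Proof of Proposition 3.1.** Let $\mathbf Y=\mathrm{diag}(\mathbf y)$ and $\mathbf K=\mathbf I+\mathbf{YAY}/(2n)$. This matrix is positive definite and lies in $\mathcal K(G)$.

Let $\alpha^*$ be the unique maximizer of $g(\cdot,\mathbf K,\mathbf y)$ on $[0,C]^n$. Each $\alpha_i^*$ is the point of $[0,C]$ nearest to $1-(\mathbf A\alpha^*)_i/(2n)$. Hence $\alpha_i^*\le1$ for all $i$, and so $\alpha_i^*>0$ for all $i$. For any $\mathbf z$,
$$g(\alpha^*,\mathbf K,\mathbf z)-g(\alpha^*,\mathbf K,\mathbf y)=\frac1{2n}\sum_{\{i,j\}\in E}\alpha_i^*\alpha_j^*(1-z_iy_iz_jy_j).$$
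Since $\mathbf y$ is feasible, a minimizing $\mathbf z$ must have $z_iy_i$ constant on each component. For such a $\mathbf z$ the maximizer is again $\alpha^*$, and the output $\hat y_i=z_i(\alpha_i^*+(\mathbf A\alpha^*)_i/(2n))$ has the sign of $z_i$. On every component that meets $S$ we have $\mathbf z=\mathbf y$. $\square$

### Section 4

**Proof of Theorem 4.1.** The eigenvalue count below follows the use of the Birman–Schwinger principle in [21]. Put $\rho=\beta+\kappa f^{-\theta}/(1-\theta)$ and
$$\mathcal C=\{(N_{11},\dots,N_{nn}):\ \mathbf N\succeq0,\ \mathbf N\succeq\mathbf K-\rho\mathbf I\}\subseteq\mathbb R_+^n.$$
It suffices to show that $f\rho\mathbf 1\in\mathcal C$, since then $\mathbf M=\mathbf N/(f\rho)$ is feasible in (2).

*Step 1: Separation.* The set $\mathcal C$ is nonempty, closed and convex, and it is preserved by increasing coordinates. If it misses $f\rho\mathbf 1$, there is a $\mathbf d\ge0$ with $\sum_id_i=1$ and $\inf_{\mathbf c\in\mathcal C}\langle\mathbf d,\mathbf c\rangle>f\rho$. Since $\mathcal C\subseteq\mathbb R^n_+$, we may mix $\mathbf d$ slightly with the uniform vector and assume that all $d_i>0$.

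Let $\mathbf D=\mathrm{diag}(\mathbf d)$, and let $\mathbf Q=\mathbf D^{1/2}(\mathbf K-\rho\mathbf I)\mathbf D^{1/2}$ have positive part $\mathbf Q_+$. The matrix $\mathbf N=\mathbf D^{-1/2}\mathbf Q_+\mathbf D^{-1/2}$ satisfies both constraints in $\mathcal C$, and $\sum_id_iN_{ii}=\mathrm{tr}\,\mathbf Q_+$. We reach a contradiction by proving that $\mathrm{tr}\,\mathbf Q_+\le f\rho$.

*Step 2: Counting eigenvalues.* For $\tau>0$, let $k(\tau)$ be the number of eigenvalues of $\mathbf Q$ above $\tau$. Put $\gamma_i=(\rho+\tau/d_i)^{-1}$ and $\Gamma=\mathrm{diag}(\gamma_i)$. The matrix $\mathbf Q-\tau\mathbf I$ is congruent to $\Gamma^{1/2}\mathbf K\Gamma^{1/2}-\mathbf I$. So $k(\tau)$ is the number of eigenvalues above 1 of
$$\mathbf U\Gamma\mathbf U^\top=\int_0^{1/\rho}\sum_{i:\,\gamma_i>x}\mathbf u_i\mathbf u_i^\top\,dx .$$
Let $\nu(a)=|\{i:d_i>a\}|$. Since $\gamma_i\le d_i/\tau$, the inner sum has at most $\nu(\tau x)$ terms. If $k=k(\tau)\ge1$, then (F5) and the hypothesis give
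$$k\le\sigma_k(\mathbf U\Gamma\mathbf U^\top)\le\frac{\beta k}\rho+\kappa k^{1-\theta}\int_0^{1/\rho}\nu(\tau x)^\theta dx.$$
By the choice of $\rho$, this rearranges to
$$k(\tau)^\theta\le(1-\theta)f^\theta\rho\int_0^{1/\rho}\nu(\tau x)^\theta dx,$$
which also holds when $k(\tau)=0$.

*Step 3: Integration.* We have $\mathrm{tr}\,\mathbf Q_+=\int_0^\infty k(\tau)\,d\tau$ and $\int_0^\infty\nu(\tau x)\,d\tau=1/x$. Minkowski's integral inequality in $L^{1/\theta}(d\tau)$ yields
$$(\mathrm{tr}\,\mathbf Q_+)^\theta\le(1-\theta)f^\theta\rho\int_0^{1/\rho}x^{-\theta}dx=(f\rho)^\theta.\qquad\square$$

**Proof of Corollary 4.2.** We use the trace argument known from bounds on $\vartheta$ [22]. The graph has no closed walk of length $\ell$, so $\mathrm{tr}(\mathbf K_T-\mathbf I)^\ell=0$. The eigenvalues of $\mathbf K_T-\mathbf I$ are at least $-1$, and therefore $\sum_j(\lambda_j(\mathbf K_T)-1)_+^\ell\le|T|$. Hölder's inequality gives $\sigma_k(\mathbf K_T)\le k+k^{1-1/\ell}|T|^{1/\ell}$. Now apply Theorem 4.1 with $\beta=\kappa=1$ and $\theta=1/\ell$. $\square$

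**Proof of Lemma 4.3.** We sort the entries of $\mathbf R$ by size, in the manner of [23], and analyse a bad event by conditioning on it, in the manner of [24].

Let $n\ge3$ and $p=1-q$. The case $|T|=1$ is trivial, so fix $T$ of size $t\ge2$ and integers $a,b\in[t]$. Below, $e=(i,j)$ ranges over the pairs $i<j$ in $T$. Let $\xi_e$ indicate that $e$ is a non-edge. These variables are independent Bernoulli($p$).

Let $\mathcal B$ be the event that some $\mathbf K\in\mathcal K(G[T])$ and some correlation matrix $\mathbf R$ satisfy
$$\|\mathbf R\|_F\le a,\qquad\|\mathbf K\|_F\le b,\qquad p\sum_eK_eR_e>27\sqrt t\,(a+b\ln n).\tag{3}$$
We claim that $\Pr(\mathcal B)\le n^{-3t}$.

The claim implies the lemma. A union bound over $T,a,b$ has total probability at most $\sum_{t=2}^nn^tt^2n^{-3t}=o(1)$. Outside these events, take $a=\lceil\|\mathbf R\|_F\rceil\le2\|\mathbf R\|_F$ and $b=\lceil\|\mathbf K\|_F\rceil\le2\|\mathbf K\|_F$. The stated inequality then follows from $\langle\mathbf K,\mathbf R\rangle=t+2\sum_eK_eR_e$ and $t\le\sqrt t\|\mathbf R\|_F$.

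Suppose that $\Pr(\mathcal B)>n^{-3t}$. For each outcome $\xi\in\mathcal B$, fix a pair $(\mathbf K,\mathbf R)$ satisfying (3). **For the rest of the proof, $\xi$ is drawn conditionally on $\mathcal B$.**

*Step 1: Levels.* Let $\ell^*=\lceil\log_4t\rceil\le2\ln n$ and $d_\ell=\lceil16\cdot4^\ell\ln n\rceil$. By (F1) and a union bound over pairs, for each $\ell\in[\ell^*]$ there is a $d_\ell$-average $\mathbf R^{(\ell)}$ with $|R^{(\ell)}_e-R_e|\le2^{-\ell}$ for all $e$. Fix one as a function of $\xi$.

Define the *level* $\ell(e)$ as the least $\ell$ with $|R^{(\ell)}_e|>2^{1-\ell}$, or as $\ell^*$ if there is none. Then $|R_e|\le6\cdot2^{-\ell(e)}$: this is trivial at level 1, and otherwise it follows from the failure of the test at level $\ell(e)-1$. If $\ell(e)<\ell^*$, then also $|R_e|\ge2^{-\ell(e)}$. Hence
$$\sum_e4^{-\ell(e)}\le\sum_e(R_e^2+1/t)\le a^2/2.$$

Given $\xi$, draw a random $4^\ell$-average $\mathbf H^{(\ell)}$ for $\mathbf R$, for each $\ell$. Put $H_e=H_e^{(\ell(e))}$. Then $\mathbb E[H_e\mid\xi]=R_e$ and $\mathbb E[H_e^2\mid\xi]\le40\cdot4^{-\ell(e)}$. Consequently,
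$$\mathbb E\sum_eH_e^2\le20a^2,\qquad\mathbb E\sum_e4^{\ell(e)}K_e^2H_e^2\le20b^2.\tag{4}$$

*Step 2: Exposure.* We reveal information in stages $\ell=1,\dots,\ell^*$. Stage $\ell$ first reveals the *message* $(\mathbf R^{(\ell)},\mathbf H^{(\ell)})$. The messages so far determine which pairs have level $\ell$. The stage then reveals $\xi_e$ for those pairs, one at a time in lexicographic order.

Let $\pi_e$ be the conditional mean of $\xi_e$ given everything revealed before it. Just before a pair is revealed, its identity $e$ and the values $\ell(e)$, $H_e$ and $\pi_e$ are all known. Since $K_e\xi_e=0$,
$$p\,\mathbb E\sum_eK_eR_e=\mathbb E\sum_eK_eH_e(\pi_e-\xi_e)+\mathbb E\sum_eK_eH_e(p-\pi_e).\tag{5}$$

*Step 3: The first term.* For fixed $\mathbf x,\mathbf x'\in\{\pm1\}^T$, let
$$Z_{\mathbf x,\mathbf x'}=\sum_{e=(i,j)}x_ix_j'H_e(\pi_e-\xi_e).$$
Applying (F2) conditionally, in the order of exposure, gives
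$$\mathbb E\exp\Big(\lambda Z_{\mathbf x,\mathbf x'}-\frac{\lambda^2}8\sum_eH_e^2\Big)\le1.$$
Sum over the $4^t$ choices of $(\mathbf x,\mathbf x')$ and apply Jensen's inequality. With (4) and $\lambda=\sqrt t/a$, we obtain
$$\mathbb E\max_{\mathbf x,\mathbf x'}Z_{\mathbf x,\mathbf x'}\le\frac{t\ln4}\lambda+\frac{20\lambda a^2}8\le4a\sqrt t.$$
By (F1) applied to $\mathbf K$, every outcome satisfies $\sum_eK_eH_e(\pi_e-\xi_e)\le2\max Z_{\mathbf x,\mathbf x'}$. So the first term of (5) is at most $8a\sqrt t$.

*Step 4: The second term.* Fix $\ell$. Let $\tau$ be the transcript up to the end of stage $\ell$, and let $Q(\tau)$ be its probability. A given transcript prescribes a set of pairs and the values of $\xi$ on them. Since $\Pr(\mathcal B)>n^{-3t}$,
$$Q(\tau)\le n^{3t}\prod_{e:\,\ell(e)\le\ell}p^{\xi_e}(1-p)^{1-\xi_e}.$$
On the other hand, the chain rule gives
$$Q(\tau)=\prod_{j\le\ell}Q(\text{message }j\mid\text{past})\prod_{e:\,\ell(e)\le\ell}\pi_e^{\xi_e}(1-\pi_e)^{1-\xi_e}.$$
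Compare the two, and take logarithms and expectations. Message $j$ takes at most $4^{t(d_j+4^j)}$ values, and the logarithm of this number bounds its conditional entropy. Therefore
$$\mathbb E\sum_{e:\,\ell(e)\le\ell}\mathrm{kl}(\pi_e\|p)\le3t\ln n+t\ln4\sum_{j\le\ell}(d_j+4^j)\le36\cdot4^\ell\,t\ln n.$$
Apply (F3), keep only the pairs of level exactly $\ell$, divide by $4^\ell$, and sum over $\ell$. This gives
$$\mathbb E\sum_e4^{-\ell(e)}(p-\pi_e)^2\le18\,\ell^*t\ln n\le36\,t\ln^2n.$$
By Cauchy–Schwarz and (4), the second term of (5) is at most $\sqrt{720}\,b\sqrt t\ln n\le27b\sqrt t\ln n$.

Thus (5) is at most $27\sqrt t(a+b\ln n)$. This contradicts (3), which holds for every outcome. $\square$

**Proof of Theorem 4.4.** Assume the property in Lemma 4.3. Taking $\mathbf R=\mathbf K$ there shows that $\|\mathbf K\|_F\le2c\sqrt{|T|}\ln n$ for all $\mathbf K\in\mathcal K(G[T])$. Hence $\sigma_k(\mathbf K_T)\le2c\ln n\sqrt{k|T|}$ for all $\mathbf K\in\mathcal K(G)$. Theorem 4.1 then gives $\rho_f(G)\le4cf^{-1/2}\ln n$.

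Now substitute the norm bound back into the lemma. With $b=2c^2\ln^2n$, we obtain
$$\langle\mathbf K',\mathbf R\rangle\le c\sqrt{|J|}\,\|\mathbf R\|_F+b|J|\tag{6}$$
for all $J\subseteq V$, all $\mathbf K'\in\mathcal K(G[J])$ and all correlation matrices $\mathbf R$ on $J$.

Fix $\mathbf K\in\mathcal K(G)$, $T$ and $k$. By (F5), there is a projection $\mathbf P$ of rank $k$ with $\sigma_k(\mathbf K_T)=\sum_{i\in T}a_i$, where $a_i=\|\mathbf P\mathbf u_i\|^2\le1$. Number the vertices of $T$ so that $a_1\ge a_2\ge\cdots$.

Fix $j$ with $a_j>0$, and let $J$ consist of the first $j$ vertices. On $J$ define
$$R_{ii'}=\frac{\langle\mathbf P\mathbf u_i,\mathbf P\mathbf u_{i'}\rangle}{\sqrt{a_ia_{i'}}},\qquad\Delta=\mathrm{diag}\Big(\sqrt{a_j/a_i}\Big)_{i\in J},\qquad\mathbf K'=\Delta\mathbf K_J\Delta+\mathbf I-\Delta^2.$$
Since $\Delta\preceq\mathbf I$ and $\mathbf P\preceq\mathbf I$, we have $\mathbf K'\in\mathcal K(G[J])$ and $\mathbf K'\succeq a_j\mathbf R$. So (6) gives
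$$a_j\|\mathbf R\|_F^2\le c\sqrt j\,\|\mathbf R\|_F+bj.$$
The matrix $\mathbf R$ has trace $j$ and rank at most $k$, so $\|\mathbf R\|_F\ge j/\sqrt k$. It follows that
$$a_j\le c\sqrt{k/j}+bk/j.$$

We sum over $j$ in three ranges. For $j\le k$, use $a_j\le1$. For $k<j\le b^2k$, the terms $bk/j$ sum to at most $2bk\ln b$. For $j>b^2k$, use $bk/j\le\sqrt{k/j}$. Altogether,
$$\sigma_k(\mathbf K_T)\le(1+2b\ln b)\,k+2(c+1)\sqrt{k|T|}.$$
This is the first assertion. Theorem 4.1 with $\theta=1/2$ gives the remaining bound on $\rho_f(G)$. $\square$

### Section 5

**Proof of Theorem 5.1.** Write $\rho=\rho_f(\mathbf K)$. Choose $\mathbf w$ with $\|\mathbf w\|^2\le\Lambda$ and $y_i\langle\mathbf w,\mathbf u_i\rangle\ge1$ for all $i$.

*Step 1: Splitting the scores.* Let $\mathbf F$ be the $2n\times n$ matrix formed by stacking $\sqrt{\rho f}\,\mathbf M^{1/2}$ on $\sqrt\rho\,\mathbf I$. Constraint (2) says that $\mathbf U^\top\mathbf U\preceq\mathbf F^\top\mathbf F$. So $\mathbf U=\mathbf X\mathbf F$ for some $\mathbf X$ of operator norm at most 1.

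Write $\mathbf X^\top\mathbf w=(\mathbf h/\sqrt{\rho f},\ \mathbf r/\sqrt\rho)$. Then
$$\langle\mathbf w,\mathbf u_i\rangle=\langle\mathbf h,\mathbf v_i\rangle+r_i,\qquad\|\mathbf h\|^2+f\|\mathbf r\|^2\le B.$$
The slacks $\zeta_i=(1-y_i\langle\mathbf h,\mathbf v_i\rangle)_+$ therefore satisfy $\zeta_i\le|r_i|$ and $\zeta_i\le1+\sqrt B$. None of these quantities depends on $S$.

*Step 2: Counting updates.* Let $I\subseteq S$ be the set of vertices that cause an update, and let $k=|I|$. Each update increases $\|\psi_t\|^2$ by at most 2, so $\|\psi_{m+1}\|\le\sqrt{2k}$.

Pairing $\psi_{m+1}$ with $(0,\mathbf w)$ gives $k\le\sqrt{2k\Lambda}$, that is, $k\le2\Lambda$. Pairing it with $(\mathbf h,0)$ gives
$$k\le\sqrt{2k}\,\|\mathbf h\|+\sum_{i\in I}\zeta_i.\tag{7}$$
By Cauchy–Schwarz, (7) implies $k\le3(\|\mathbf h\|^2+\sum_{i\in S}r_i^2)$. Hence $\mathbb Ek\le3B$.

For a tail bound, let $\eta_i=(\zeta_i-1/4)_+$. Then $\eta_i\le\zeta_i^2$, so $f\sum_i\eta_i\le B$. From (7) and $\sqrt{2kB}\le k/4+2B$ we get
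$$k\le4B+2\sum_{i\in S}\eta_i.$$
Put $b=1+\sqrt B$, so that $\eta_i\le b$. By (F2) and the inequality $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_{i\in S}\eta_i/b)\le e^{2B/b}$. So, with probability at least $1-\delta/2$, $\sum_{i\in S}\eta_i\le2B+bL$. In that case
$$k\le8B+2(1+\sqrt B)L\le9B+2L+L^2.\tag{8}$$

*Step 3: From updates to errors.* Let $\mathcal E_t=\{j:y_j\langle\psi_t,\phi_j\rangle\le0\}$. Given the earlier rounds, the probability of an update in round $t$ is
$$p_t=\frac{|\mathcal E_t\setminus\{i_1,\dots,i_{t-1}\}|}{n-t+1}\ge\frac{|\mathcal E_t\cap\bar S|}n.$$
A vertex with $y_j\hat y_j\le0$ lies in at least $m/2$ of the sets $\mathcal E_t$. Since $n-m\ge n/2$, it follows that
$$er_{\bar S}\le\frac4m\sum_{t=1}^mp_t.$$
The bound in expectation follows from $\mathbb E\sum_tp_t=\mathbb Ek\le3B$.

Finally, $1-(1-e^{-1})p_t\le e^{-p_t/2}$, so $\mathbb E\exp(\frac12\sum_tp_t-k)\le1$. Hence $\sum_tp_t\le2(k+L)$ with probability at least $1-\delta/2$. Combine this with (8) and with $k\le2\Lambda$. $\square$

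### Section 5.1

**Proof of Lemma 5.2.** Take $k=\min\{\lceil n/(4s)\rceil,\lfloor\Lambda/(2\vartheta_0)\rfloor\}$ of the given sets, say $T_1,\dots,T_k$, and let $T_0$ be the rest of $V$. Since $\Lambda\ge2\vartheta_0$, we have $k\ge\min\{n/(4s),\Lambda/(4\vartheta_0)\}$.

Let $\mathbf K\in\mathcal K(G)$ be block diagonal, where the block on $T_j$ is a max-margin kernel of $G[T_j]$ for the constant labelling. Every $\mathbf y$ that is constant on each block satisfies
$$2\omega(\mathbf K,\mathbf y)=\sum_{j=0}^k\vartheta(G[T_j])\le\vartheta(G)+k\vartheta_0\le\Lambda.$$

Give the blocks independent uniform signs. Each of $T_1,\dots,T_k$ misses $S$ with probability at least $1-sm/n\ge1/2$. When it does, its sign is independent of everything the learner sees, so the learner makes at least $s/2$ errors on it in expectation. The expected error is therefore at least $ks/(4n)$, which proves the lemma. $\square$

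**Proof of Corollary 5.3.** (i) Let $\chi=\chi(\bar G)$ and $s=\max\{1,\lfloor n/(2(m+\chi))\rfloor\}$. Then $n/(4(m+\chi))\le s\le n/(2m)$. Partition $V$ into $\chi$ cliques, and cut each clique into pieces of size $s$. At most $\chi(s-1)\le n/2$ vertices are left over. Apply Lemma 5.2 with $\vartheta_0=1$.

(ii) Following [8], consider the matrix with entry $-(1-q)/q$ on the edges of $G(s,q)$ and entry 1 elsewhere. Its off-diagonal entries are centred. By (F4), there is a constant $c_1$ such that, for every $s$,
$$\Pr\big(\vartheta(G(s,q))>c_1\sqrt s\big)\le e^{-4s}.$$
The same argument applied to $\bar G$ shows that $\vartheta(G)\ge n/\vartheta(\bar G)\ge c_2\sqrt n$ w.h.p., for a constant $c_2>0$.

For each $s\le n/2$, fix $r=\lfloor n/s\rfloor\ge n/(2s)$ disjoint sets of size $s$. They induce independent graphs. The probability that at least half of them have $\vartheta>c_1\sqrt s$ is at most $2^re^{-2sr}\le e^{-n/2}$. So w.h.p., for every $s\le n/2$, at least $n/(4s)$ of these sets have $\vartheta\le c_1\sqrt s$.

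Let $\epsilon=\min\{1/2,(c_2/c_1)^2\}$ and $s=\max\{1,\lfloor\epsilon n/m\rfloor\}$. For large $n$ we have $\epsilon n/(2m)\le s\le n/(2m)$ and $c_1\sqrt s\le\vartheta(G)$. Lemma 5.2 with $\vartheta_0=c_1\sqrt s$ gives
$$\mathcal R(G,\Lambda,m)\ge\frac1{16}\min\Big\{1,\frac{\Lambda\sqrt s}{c_1n}\Big\}=\Omega\Big(\min\Big\{1,\frac\Lambda{\sqrt{nm}}\Big\}\Big).\qquad\square$$
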